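# The Approximation Exponent 3/4 for Nonconvex Support Vector Classification with a Black-Box Norm: an Algorithm, and a Conditional Lower Bound with Free Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex support vector classification (SVC) minimizes the conditional value-at-risk of the negated margins subject to a norm constraint on $r$ weights. It is an instance of maximizing a norm over a linear image of a polyhedron. We study how well this can be done in polynomial time when the norm is arbitrary and given by an oracle. A randomized algorithm that solves only linear programs attains the ratio $O(r^{3/4}(\log L)^{1/4})$, where $L$ is the number of inequalities. We also prove that the exponent $3/4$ is optimal unless $k$-Clique has a randomized fixed-parameter algorithm. The lower bound holds for every fixed rational confidence level. It requires free features, that is, features whose coefficients do not enter the norm.

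**Key words.** support vector machines, conditional value-at-risk, linear reverse convex program, norm maximization, hardness of approximation

## 1 Introduction

Extended ν-SVC of Perez-Cruz et al. [16] is equivalent to β-SVC, the conditional value-at-risk (CVaR) model of Gotoh and Takeda [9]. For large β, it becomes a linear reverse convex program (LRCP). Exact methods for LRCPs [12] are slow on large instances. Takeda [19] therefore analyzed a local method that solves a sequence of linear programs (LPs), and proved finite termination and, under nondegeneracy, local optimality. This leaves open how close to the global optimum one can get in polynomial time.

The question arises for every norm, since the choice of norm is part of the model [10, 15]. The Euclidean case has been studied as norm maximization. It is NP-hard over polytopes [6], and the best ratio over bodies given by an oracle is of order $\sqrt{r/\log r}$ [7]. A recent hardness result for sections of the $\ell_1$ ball is in [4].

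For an arbitrary norm, an approximate barycentric spanner [2] gives the ratio $O(r)$, and we know of no earlier polynomial-time guarantee with a smaller exponent. On the other hand, John's theorem provides $O(r^2)$ feasible points such that, for every norm, one of them is within $\sqrt r$ of the optimum (see also [3]). The exponent is thus at most $1/2$ if only evaluations of the norm are counted.

In this paper, we show that when computation is counted, the answer lies halfway between these exponents.

- In randomized polynomial time, one can list feasible points such that, for every norm, one of them is within $O(r^{3/4}(\log L)^{1/4})$ of the optimum.
- When free features are allowed, no polynomial-time algorithm with a norm oracle attains a smaller exponent, unless $k$-Clique has a randomized fixed-parameter algorithm.

Several ingredients have precedents. Solving one LP per constraint is used in [18], and taking the geometric mean of two guarantees is used for matrix norms in [11]. Our outer iteration is the rounding iteration analyzed by Khachiyan [13]. The lower bound uses a hidden-direction argument as in [7], a linear encoding of cliques in the spirit of [14], and the symmetric key scheme of Blom [5]. Its main new ingredient is a hidden linear function that vanishes on the correct local pieces of a solution but is large on the whole solution.

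## 2 Nonconvex Problem with an Arbitrary Norm

Let $(v_i,t_i,y_i)$, $i=1,\dots,m$, be rational training data, with features $v_i\in\mathbb R^r$, free features $t_i$ of any dimension, and labels $y_i\in\{\pm1\}$. The usual bias term corresponds to $t_i=1$, and general $t_i$ give the semiparametric model of [17]. For $\beta\in(0,1)$, put

$$\phi(w)=\min_{b,\alpha}\ \alpha+\frac1{(1-\beta)m}\sum_{i=1}^m\big[-y_i(\langle w,v_i\rangle+\langle b,t_i\rangle)-\alpha\big]^+ . \tag{1}$$

For a norm $N$ on $\mathbb R^r$, β-SVC is the problem

$$\min\ \phi(w)\quad\text{subject to}\quad N(w)=1. \tag{2}$$

An oracle returns the value and a subgradient of $N$ at rational points. We reserve $\|\cdot\|$ for the Euclidean norm.

We call the data *nonconvex* if $\phi(w)>0$ for all $w\ne0$. The constraint may then be replaced by $N(w)\ge1$, which gives an LRCP. Since $\phi$ is positively homogeneous, the optimal value of (2) is the reciprocal of

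$$\max_{w\in W}N(w),\qquad W=\{w:\phi(w)\le1\}. \tag{3}$$

Here $W$ is a bounded linear image of a polyhedron with $2m+1$ inequalities. Up to scaling, maximizing $\langle\xi,w\rangle$ over $W$ is the LP that the algorithm of [19] solves at the iterate $\xi$.

**Theorem 1.** *Let $W\subset\mathbb R^r$ be a nonempty bounded set, given as a rational linear image of a rational polyhedron with $L\ge1$ inequalities. A randomized algorithm, running in time polynomial in the input length and $\log(1/\delta)$, finds a finite set $T\subset W$ such that, with probability at least $1-\delta$,*

$$W\subset 16\,r^{3/4}(\ln 3L)^{1/4}\operatorname{conv}(T\cup -T). \tag{4}$$

*Consequently, for every norm, the best point of $T$ solves (3) within this factor. For nonconvex data, its normalization solves (2) within the same factor.*

**Theorem 2.** *Fix $\varepsilon>0$, $c\ge0$ and a rational $\beta\in(0,1)$. Consider (2) for nonconvex data of encoding length $\ell$, with any number of free features, and for oracle norms satisfying $\|\cdot\|_\infty\le N\le\|\cdot\|_1$. Suppose that a randomized algorithm runs in time polynomial in $\ell$ and returns, with probability at least $2/3$, a number between the optimal value and $r^{3/4-\varepsilon}(\log\ell)^c$ times that value. Then $k$-Clique on $n$ vertices has a bounded-error randomized algorithm with running time $f(k)n^{O(1)}$ for a computable function $f$.*

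The conclusion of Theorem 2 contradicts the randomized form of the hypothesis FPT ≠ W[1]. Under this hypothesis, the exponent in (4) is therefore optimal as well. This last statement involves no oracle.

## 3 Approximation Algorithm for Nonconvex β-SVC

Write $W=\{Bx:x\in P\}$ and $P=\{x:s_i(x)\ge0,\ i=1,\dots,L\}$, where the $s_i$ are affine. Put $s_0\equiv1$. We first need a subroutine for Euclidean norms.

**Proposition 1.** *In randomized polynomial time, one can find $\hat w\in W$ such that, with probability at least $1-\delta$,*

$$\max_{w\in W}\|w\|\le4(r\ln3L)^{1/4}\|\hat w\|.$$

*Proof.* Let $\rho=\max_W\|w\|$, which we may assume to be positive. For $\xi$ uniform in $\{\pm1\}^r$, put

$$\sigma(\xi)=\max_{w\in W}|\langle\xi,w\rangle|,\qquad \omega^2=\mathbb E\,\sigma(\xi)^2.$$

By Farkas' lemma, there are $\lambda_i(\xi)\ge0$ such that

$$\sigma(\xi)-\langle\xi,Bx\rangle=\sum_{i=0}^L\lambda_i(\xi)s_i(x)\quad\text{for all }x.$$

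Multiply by $\xi$ and take expectations. Since $\sigma$ is even, the vectors $h_i=-\mathbb E[\lambda_i(\xi)\xi]$ satisfy

$$Bx=\sum_{i=0}^Ls_i(x)h_i\quad\text{for all }x. \tag{5}$$

Choose unit vectors $u_i$ with $\|h_i\|=-\langle h_i,u_i\rangle$. The subgaussian bound $\mathbb E\exp(\langle\xi,u_i\rangle^2/4)\le\sqrt2$ and Jensen's inequality give $\mathbb E\max_i\langle\xi,u_i\rangle^2\le4\ln3L$. Hence, for $x\in P$,

$$\sum_is_i(x)\|h_i\|=\mathbb E\sum_i\lambda_i(\xi)s_i(x)\langle\xi,u_i\rangle\le\mathbb E\Big[2\sigma(\xi)\max_i|\langle\xi,u_i\rangle|\Big]\le4\omega\sqrt{\ln3L}. \tag{6}$$

Vectors that are almost as good can be computed. Let $|h|$ be the average of $|\langle\xi,h\rangle|$ over a 4-wise independent family of $O(r^2)$ sign vectors [1]. Its second and fourth moments give $\|h\|/\sqrt3\le|h|\le\|h\|$. Consider the LP that minimizes $G$ over $(h_i,p_i,G)$ subject to

$$\text{(5)},\qquad |h_i|\le p_i,\qquad \sum_ip_is_i\equiv G.$$

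By (6) and Farkas' lemma, its value is at most $4\omega\sqrt{\ln3L}$. From now on, let $h_i$ be its solution. Then $\sum_is_i(x)\|h_i\|\le8\omega\sqrt{\ln3L}$ on $P$.

Maximize over $W$ each function $\langle h_i,\cdot\rangle$, and also $\pm\langle\xi,\cdot\rangle$ for $\lceil2r\ln(1/\delta)\rceil$ independent uniform sign vectors $\xi$. Let $\hat w$ be the longest of the maximizers.

We have $\omega\ge\rho$, and so $\sigma(\xi)^2\le r\omega^2$. Thus $\sigma(\xi)\ge\omega/2$ with probability at least $3/(4r)$. It follows that $\omega\le2\sqrt r\,\|\hat w\|$ with probability at least $1-\delta$. If $w^*=Bx^*$ has length $\rho$, then (5) gives

$$\rho^2=\sum_is_i(x^*)\langle h_i,w^*\rangle\le\|\hat w\|\sum_is_i(x^*)\|h_i\|\le16\sqrt{r\ln3L}\,\|\hat w\|^2.\qquad\square$$

We may assume that $W$ spans $\mathbb R^r$. Its span, and a basis contained in $W$, are found by repeatedly optimizing in directions orthogonal to the points already found. For a positive definite matrix $S$, write $\|w\|_S=(w^\top S^{-1}w)^{1/2}$.

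**Algorithm** *(Candidate List Algorithm)*

**Step 0.** Let $T$ consist of $r$ linearly independent points of $W$, and put $S=\frac1r\sum_{w\in T}ww^\top$.

**Step 1.** Compute a rational matrix $U$ with $\|w\|_S\le\|Uw\|\le2\|w\|_S$ for all $w$. Apply Proposition 1 to $UW$, obtaining $U\hat w$.

**Step 2.** If $\|\hat w\|_S^2<4r$, return $T$.

**Step 3.** Add $\hat w$ to $T$, replace $S$ by $(1-\frac1{2r})S+\frac1{2r}\hat w\hat w^\top$, and go to Step 1.

*Proof of Theorem 1.* By the matrix determinant lemma, Step 3 multiplies $\det S$ by at least

$$\Big(1-\frac1{2r}\Big)^r\Big(1+\frac{4r}{2r}\Big)\ge\frac32.$$

We take basic solutions of all LPs over $P$, so the points of $T$ have polynomial encoding length regardless of the objective. The initial determinant is then at least $2^{-\mathrm{poly}}$, and every later one is at most $2^{\mathrm{poly}}$. The number of iterations and the size of $S$ are therefore polynomial. The matrix $U$ is obtained from a rational $LDL^\top$ factorization by approximating the square roots of the diagonal. We divide the failure probability $\delta$ among the iterations.

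At termination, every $w\in W$ satisfies

$$\|w\|_S\le\|Uw\|\le4(r\ln3L)^{1/4}\cdot2\|\hat w\|_S\le16r^{3/4}(\ln3L)^{1/4}.$$

The matrix $S$ is a convex combination of the matrices $ww^\top$, $w\in T$. Hence the support function $(\xi^\top S\xi)^{1/2}$ of the ellipsoid $\{\|w\|_S\le1\}$ is at most $\max_T|\langle\xi,w\rangle|$. This ellipsoid thus lies in $\operatorname{conv}(T\cup-T)$, which proves (4). □

## 4 Optimality of the Exponent

From a graph, we construct a polytope in $\mathbb R^r$ with the following properties.

- Any point of length more than about $r^{1/4}$ certifies that the graph has a $k$-clique.
- If the graph has a $k$-clique, a certain random linear function attains the value $r/3$ on the polytope.
- At any fixed short point, this function exceeds roughly $r^{1/4}$ with probability much smaller than the reciprocal of the algorithm's running time.

An algorithm with a ratio better than $r^{3/4}$ must then produce a long point.

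### 4.1 The polytope

Let $\mathcal G$ be a simple graph on $n$ vertices. Fix an even constant $A\ge2$, to be chosen in Section 4.4. By adding vertices adjacent to all others, we may assume $k\ge9A^3$.

Let $q$ be the least power of two with $q^k\ge n$, and identify the vertices of $\mathcal G$ with distinct elements of $\mathbb F_q^k$. Put

$$V=\mathbb F_q^{2k},\qquad d=\log_2|V|,\qquad \Gamma=V\times\mathbb F_2^d,\qquad \tau=\lfloor q^{1/3}\rfloor,\qquad p=Ak.$$

Then $2^d\le4^kn^2$. Asymptotic statements below are for $n\to\infty$ with $k$ fixed, so that $d=\tau^{o(1)}$. They hold beyond a computable threshold $n_0(k)$, and smaller graphs are handled by enumeration.

With $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ the trace, define a nondegenerate pairing on $\Gamma$ by

$$\psi\big((a,c),(a',c')\big)=(-1)^{\operatorname{Tr}\langle a,a'\rangle+\langle c,c'\rangle}.$$

Let $H$ be an auxiliary graph with $\tau$ pairwise adjacent *hubs*, each of which also has $\tau-1$ private *leaves*. It has $\tau^2$ nodes and $r=\frac32\tau(\tau-1)$ edges. Its edges index the coordinates of $\mathbb R^r$. Put $\kappa_e=1$ if $e$ contains a leaf, and $\kappa_e=-1$ otherwise. Then

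$$\sum_{v\sim j}\kappa_{jv}=0\ \text{ for every hub }j,\qquad\text{whereas}\qquad\sum_e\kappa_e=\frac r3. \tag{7}$$

Give each node $v$ an independent uniform element $g_v=(a_v,c_v)$ of $\Gamma$.

**Proposition 2.** *With probability $1-o(1)$, all of the following hold.*

*(D1) Every nonzero $x\in V$ is orthogonal to $a_j$ for at most $4k$ hubs $j$.*

*(D2) The vectors $c_v$ of any $k$ nodes are linearly independent. Those of any $s\le2p$ nodes have rank at least $s-A$.*

*(D3) For every hub $j$ and every $\lambda\in\Gamma$,*
$$\Big|\sum_{v\sim j}\kappa_{jv}\psi(g_v,\lambda)\Big|\le d\sqrt\tau.$$

*(D4) For every hub $j$ and every probability vector $\mu$ on $\Gamma$,*
$$\sum_{v\sim j}\Big(\sum_\lambda\mu(\lambda)\psi(g_v,\lambda)\Big)^2\le8\tau\|\mu\|^2+d^5.$$

*Proof.* Property (D1) fails with probability at most $q^{2k}(\tau/q)^{4k}\le q^{-2k/3}$.

The first part of (D2) fails with probability at most $k\tau^{2k}2^{-d}=o(1)$. If the second part fails, some list of at most $2p$ nodes contains $A$ vectors that lie in the span of their predecessors. This has probability $O_{k,A}(\tau^{4p}2^{-dA})=O_{k,A}(q^{-2Ak/3})$.

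In (D3), the sum is zero for $\lambda=0$ by (7). Otherwise it is a sum of $2(\tau-1)$ independent uniform signs. By Hoeffding's inequality, the total failure probability is at most $2\tau4^de^{-d^2/4}=o(1)$.

For (D4), we use the restricted isometry theorem [8, Theorem 12.31] in the following form. Let $\Phi$ consist of $t$ independent uniform rows of an $M\times M$ Hadamard matrix, and let $t\ge C_0s\ln^4M$, where $C_0$ is an absolute constant. Then, with probability at least $1-M^{-\ln^3M}$, we have $\|\Phi x\|^2\le2t\|x\|^2$ for all $x$ with at most $s$ nonzero entries.

Apply this at each hub with $t=2(\tau-1)$, $M=4^d$ and $s$ of order $t/d^4$. Splitting $\mu$ into blocks of $s$ entries in decreasing order gives $\|\Phi\mu\|\le\sqrt{2t}\,(\|\mu\|+s^{-1/2})$. Squaring proves (D4). □

The variables of our polyhedron are $w\in\mathbb R^r$, a probability vector $\pi_f$ on $V$ for each $f\in V$, a probability vector $\mu_j$ on $\Gamma$ for each hub $j$, and the joint distributions in (b) below. Let $e_i$ be the unit vectors of $V$, and let $\bar x$ denote the last $k$ coordinates of $x\in V$. We impose the following linear constraints.

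**(a)** For all $f,f'\in V$, the law of $\langle f',x\rangle$ under $\pi_f$ equals the law of $\langle f,x\rangle$ under $\pi_{f'}$.

**(b)** For all $f\in V$ and $1\le i<i'\le k$, there is a distribution of $(x,x',x'')$ with marginals $\pi_f,\pi_{e_i},\pi_{e_{i'}}$. On its support,
$$\langle e_i,x\rangle=\langle f,x'\rangle,\qquad\langle e_{i'},x\rangle=\langle f,x''\rangle,$$
and $\bar x',\bar x''$ are adjacent vertices of $\mathcal G$.

**(c)** The marginal of $\mu_j$ on $V$ is $\pi_{a_j}$.

**(d)** For every hub $j$ and every $v\sim j$, we have $w_{jv}=\sum_\lambda\mu_j(\lambda)\psi(g_v,\lambda)$.

An edge between two hubs receives two equations in (d). The whole system has size $2^{O(d)}$, with an absolute constant in the exponent.

Let $Z$ be the set of feasible $w$. Let $K$ be the convex hull of $Z$, $-Z$ and the signed unit vectors of $\mathbb R^r$. Then $K$ is a symmetric convex body contained in $[-1,1]^r$.

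### 4.2 Long points certify a clique

**Proposition 3.** *Assume (D1) and (D4). If $\mathcal G$ has no $k$-clique, then $\|w\|\le d^3\sqrt\tau$ for every $w\in K$.*

*Proof.* It suffices to consider $w\in Z$. Fix feasible distributions for it. We first show that some $\pi_f$ has all its entries below $1/\tau$.

Suppose not. For independent samples $x,x'$ from $\pi_{e_i}$, put

$$\eta_i(f)=\Pr\big[x\ne x',\ \langle f,x-x'\rangle=0\big].$$

The average of $\eta_i(f)$ over $f$ is at most $1/q$. We can therefore fix $f$ with $\sum_{i\le k}\eta_i(f)\le k/q$. By our supposition, there is $x^*$ with $\pi_f(x^*)\ge1/\tau$.

By (a), the set $V_i=\{x:\langle f,x\rangle=\langle e_i,x^*\rangle\}$ has $\pi_{e_i}$-mass $M_i\ge1/\tau$. Let $x_i^*$ be its heaviest element, with mass $m_i$. Then

$$M_i(M_i-m_i)\le M_i^2-\sum_{x\in V_i}\pi_{e_i}(x)^2\le\eta_i(f).$$

Thus $V_i\setminus\{x_i^*\}$ has mass at most $k\tau/q$.

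In the distribution of (b), the event $x=x^*$ has probability at least $1/\tau$, and it implies $x'\in V_i$ and $x''\in V_{i'}$. Since $2k\tau/q<1/\tau$, the triple $(x^*,x_i^*,x_{i'}^*)$ has positive probability. Hence $\bar x_1^*,\dots,\bar x_k^*$ are pairwise adjacent, a contradiction.

We may now fix $f$ with $\|\pi_f\|^2\le1/\tau$. The squared norm of a probability vector is the probability that two independent samples coincide. Using (c), (a) and (D1) in turn, we obtain

$$\begin{aligned}\sum_j\|\mu_j\|^2&\le\sum_j\Pr_{x,x'\sim\pi_{a_j}}\big[\langle f,x-x'\rangle=0\big]\\&=\sum_j\Pr_{x,x'\sim\pi_f}\big[\langle a_j,x-x'\rangle=0\big]\le4k+\tau\|\pi_f\|^2\le5k.\end{aligned}$$

Every edge contains a hub. Hence (d) and (D4) give $\|w\|^2\le40k\tau+\tau d^5\le\tau d^6$. □

### 4.3 A linear function that short points do not detect

In this subsection, suppose that $\mathcal G$ has a $k$-clique. Let its vertices be the columns of $Y\in\mathbb F_q^{k\times k}$, and put

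$$X=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}.$$

Let $R$ be a uniformly random symmetric $d\times d$ matrix over $\mathbb F_2$ with zero diagonal. Take $\pi_f$ to be the point mass at $Xf$, and $\mu_j$ the point mass at $\lambda_j=(Xa_j,Rc_j)$. Since $X$ and $R$ are symmetric, (a)–(d) hold with

$$w^R_{uv}=(-1)^{\operatorname{Tr}(a_u^\top Xa_v)}\chi_{uv}(R),\qquad\chi_{uv}(R)=(-1)^{c_u^\top Rc_v}.$$

Define

$$F_R(w)=\sum_e\kappa_ew_e^Rw_e.$$

By (7),

$$w^R\in K\qquad\text{and}\qquad F_R(w^R)=r/3. \tag{8}$$

In contrast, the terms at any one hub nearly cancel. For $w\in Z$, constraint (d) gives

$$\sum_{v\sim j}\kappa_{jv}w^R_{jv}w_{jv}=\sum_\lambda\mu_j(\lambda)\sum_{v\sim j}\kappa_{jv}\psi(g_v,\lambda+\lambda_j),$$

where the $\mu_j$ are now those of $w$. By (D3) and convexity,

$$\Big|\sum_{v\sim j}\kappa_{jv}w^R_{jv}w_{jv}\Big|\le d\sqrt\tau\qquad\text{for all }w\in K,\ \text{all }R\text{ and all hubs }j. \tag{9}$$

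We need the $p$-th moment of $F_R(w)$, but we cannot assume that the signs $\chi_e$ are $p$-wise independent. The next proposition shows that every short dependence among them is confined to a few hubs.

Call an edge set $O$ *null* if $\prod_{e\in O}\chi_e(R)=1$ for every $R$. For any other edge set, this product has mean zero. Put $D=4A^2$.

**Proposition 4.** *Assume (D2), and let $O$ be null with $|O|\le p$. There is a set $J_O$ of at most $D$ hubs with the following property. A set $J$ of at most $D$ hubs meets every edge of $O$ if and only if $J\supset J_O$.*

*Proof.* Put $\Delta=k/(2A)$. Then $\Delta>D$ and $\Delta+D\le k$. Call a node *heavy* if its degree in $O$ is at least $\Delta$, and *light* otherwise. Let $J_O$ be the set of heavy nodes. These are hubs, and there are at most $2p/\Delta=D$ of them.

A set that meets every edge of $O$ and omits a heavy node must contain its more than $D$ neighbors. It therefore remains to show that every edge of $O$ has a heavy endpoint.

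Let $M$ be the adjacency matrix of $O$ over $\mathbb F_2$, on the at most $2p$ nodes that $O$ touches. Let $Q$ have the corresponding rows $c_v^\top$. Taking $R$ with a single symmetric pair of nonzero entries shows that

$$Q^\top MQ=\sum_{uv\in O}(c_uc_v^\top+c_vc_u^\top)=0.$$

By (D2) and Sylvester's rank inequality, $\operatorname{rank}M\le2A$. The rows of the light nodes are thus spanned by at most $2A$ of them. Consequently, the set $I$ of neighbors of light nodes has at most $2A\Delta=k$ elements, and the vectors $c_v$, $v\in I$, are independent.

Suppose that $uv\in O$ has two light endpoints. Choose $x\in\mathbb F_2^d$ with $\langle c_v,x\rangle=1$ and $\langle c_{v'},x\rangle=0$ for $v'\in I\setminus\{v\}$. The vector $\gamma=MQx$ satisfies $Q^\top\gamma=0$, and $\gamma_{u'}=M_{u'v}$ for every light node $u'$. Thus $\gamma_u=1$, and $\gamma$ has at most $\Delta+D\le k$ nonzero entries. This contradicts (D2). □

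**Proposition 5.** *Assume (D2), (D3) and $A\ge32/\varepsilon$. For every fixed $w\in K$ with $\|w\|\le d^3\sqrt\tau$,*

$$\Pr_R\big[\,|F_R(w)|\ge\tau^{1/2+\varepsilon}\,\big]\le2^{-\varepsilon Ad/16}.$$

*Proof.* Write $F_R(w)=\sum_e\gamma_e\chi_e(R)$, where $\gamma_e=\pm w_e$ does not depend on $R$. Let $\zeta_e$ be independent uniform signs, independent of $R$. For a set $J$ of at most $D$ hubs, define

$$G_J=\sum_{e\cap J\ne\emptyset}\gamma_e\chi_e(R)+\sum_{e\cap J=\emptyset}\gamma_e\zeta_e.$$

The first sum is the total of the hub sums in (9) over $j\in J$, minus the terms of the edges inside $J$. Its absolute value is thus at most $Dd\sqrt\tau+D^2$. Applying Khintchine's inequality to the second sum gives

$$(\mathbb E\,G_J^p)^{1/p}\le Dd\sqrt\tau+D^2+\sqrt p\,d^3\sqrt\tau\le\tau^{1/2+\varepsilon/4}. \tag{10}$$

Below, $I$, $J$ and $J_0$ range over sets of at most $D$ hubs. Put $\Omega_J=\sum_{I\supset J}(-1)^{|I\setminus J|}$. Exchanging the order of summation gives

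$$\sum_{J\supset J_0}\Omega_J=1\ \text{ for every }J_0,\qquad\sum_J|\Omega_J|\le\sum_I2^{|I|}\le\tau^{2D}. \tag{11}$$

We claim that

$$\mathbb E\,F_R(w)^p=\sum_J\Omega_J\,\mathbb E\,G_J^p. \tag{12}$$

Expand both sides over sequences $(e_1,\dots,e_p)$ of edges, and let $O$ be the set of edges occurring an odd number of times. On the left, $\gamma_{e_1}\cdots\gamma_{e_p}$ has coefficient 1 if $O$ is null, and 0 otherwise. In $\mathbb E\,G_J^p$, it has coefficient 1 if $O$ is null and $J$ meets every edge of $O$, and 0 otherwise. Proposition 4 and (11) now prove (12).

Since $k\ge9A^3$ and $A\ge32/\varepsilon$, we have $2D\le\varepsilon p/4$. Also $p$ is even and $\tau\ge q^{1/4}$. By (10)–(12) and Markov's inequality, the probability in question is at most

$$\tau^{2D-3\varepsilon p/4}\le\tau^{-\varepsilon p/2}\le q^{-\varepsilon Ak/8}=2^{-\varepsilon Ad/16}.\qquad\square$$

### 4.4 Reduction to β-SVC

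Let $N_0$ be the norm whose unit ball is $K$.

**Proposition 6.** *For every fixed rational $\beta\in(0,1)$, training data with $\phi=N_0$ can be constructed in time $2^{O(d)}$. Their free features may include the usual bias term.*

*Proof.* The value $N_0(w)$ is the minimum of $s_1+s_2+\|w_3\|_1$ subject to $w=w_1-w_2+w_3$, $s_i\ge0$ and $w_i\in s_iZ$ for $i=1,2$. If $Z$ is empty, the terms involving $Z$ are omitted. Homogenizing (a)–(d), we can write this as

$$N_0(w)=\min_b\{l_0(b):l_i(w,b)\le0,\ i=1,\dots,m_0\},$$

with linear forms $l_i$.

The dual feasible region does not depend on $w$. Let $\Lambda$ be a bound, of polynomial encoding length, on the entries of its vertices. LP duality gives $l_0+\Lambda\sum_{i\ge1}[l_i]^+\ge N_0(w)$ for all $b$, with equality at a primal optimum. Since $N_0\ge0$,

$$N_0(w)=\min_b\Big([l_0(b)]^++\sum_{i\ge1}[\Lambda l_i(w,b)]^+\Big). \tag{13}$$

For each linear form in (13), create two examples with opposite labels whose loss $-y(\langle w,v\rangle+\langle b,t\rangle)$ is that form. Add pairs of zero examples with opposite labels until the nonzero examples are at most a fraction $\min\{\beta,1-\beta\}$ of the data.

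The largest fraction $1-\beta$ of the losses now consists of all positive losses and some zeros. Hence (1) is a constant multiple of (13), and rescaling the features makes this constant 1. If a bias term is included, the CVaR is convex and even in it, so zero bias is optimal. □

*Proof of Theorem 2.* We may assume that $\varepsilon<1/4$ is rational. The data of Proposition 6 are nonconvex. There is a constant $C\ge1$, independent of $k$ and $A$, such that on these data the assumed algorithm takes at most $2^{Cd}$ steps and has ratio at most $r^{3/4-\varepsilon}d^C$. Choose an even $A\ge32C/\varepsilon$.

Given $\mathcal G$, draw the $g_v$ and construct the data. Run the algorithm with the norm $N_0$, answering its queries by linear programming. Call a query $w$ *long* if

$$\|w\|>d^3\sqrt\tau\,N_0(w).$$

Accept if a long query occurs. The total time is $2^{O(d)}=(4^kn^2)^{O(1)}$.

Suppose that $\mathcal G$ has no $k$-clique. By Propositions 2 and 3, we accept with probability $o(1)$.

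Suppose that $\mathcal G$ has a $k$-clique, and condition on a choice of the $g_v$ satisfying (D1)–(D4). Put $\theta=\lceil\tau^{1/2+\varepsilon}\rceil$ and

$$N_R(w)=\max\{N_0(w),\ |F_R(w)|/\theta\}.$$

Both $N_0$ and $N_R$ lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. The optimal value of (2) is 1 for $N_0$. By (8) and $\tau^2\le r$, the optimal value for $N_R$ is at most

$$3\theta/r\le6r^{-3/4+\varepsilon/2}.$$

Thus a correct output is at least 1 for $N_0$ and, for large $n$, less than 1 for $N_R$. If the two runs use the same random bits, their outputs differ with probability at least $1/3$.

Now fix random bits for which the run with $N_0$ makes no long query. Its queries do not depend on $R$. Apply Proposition 5 to $w/N_0(w)$ for each nonzero query $w$. Except with probability

$$2^{Cd}\,2^{-\varepsilon Ad/16}\le2^{-Cd}$$

over $R$, all these queries satisfy $|F_R(w)|<\theta N_0(w)$. The two norms then agree in a neighborhood of each nonzero query, so their oracles may be taken to give identical answers. At the origin, both return zero. The two runs therefore coincide.

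It follows that we accept with probability at least $1/3-o(1)$. A constant number of independent repetitions decides $k$-Clique with bounded error. □

## 5 Concluding Remarks

Polynomially many LPs suffice to solve nonconvex β-SVC within $O(r^{3/4}(\log m)^{1/4})$ for all norms at once. By John's theorem, a list of candidates with ratio $\sqrt r$ exists. Under the randomized form of FPT ≠ W[1], however, no exponent below $3/4$ can be reached in polynomial time.

The lower bound has two restrictions. First, it concerns norms given by an oracle. Particular norms can be easier, as Proposition 1 shows. Second, its instances have far more free features than normalized ones. We have not determined the exponent when the scalar bias is the only free coefficient, although Theorem 1 still applies there. We also do not know whether Theorem 2 can be based on NP-hardness.

## References

1. N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *Journal of Algorithms* 7 (1986) 567–583.
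2. B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *Journal of Computer and System Sciences* 74 (2008) 97–114.
3. A. Barvinok, Thrifty approximations of convex bodies by polytopes, *International Mathematics Research Notices* (2014) 4341–4356.
4. V. Bhattiprolu, Inapproximability of L1→L2 subspace distortion, arXiv:2611.22531, 2026.
5. R. Blom, An optimal class of symmetric key generation systems, *EUROCRYPT 84*, Springer (1985) 335–338.
6. H.L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational complexity of norm-maximization, *Combinatorica* 10 (1990) 203–225.
7. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, *Mathematika* 48 (2001) 63–105.
8. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
9. J. Gotoh and A. Takeda, A linear classification model based on conditional geometric score, *Pacific Journal of Optimization* 1 (2005) 277–296.
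10. J. Gotoh and S. Uryasev, Support vector machines based on convex risk functions and general norms, *Annals of Operations Research* 249 (2017) 301–328.
11. L. Guth, D. Maldague and J. Urschel, Estimating the matrix p→q norm, preprint, 2023.
12. R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, 1995.
13. L.G. Khachiyan, Rounding of polytopes in the real number model of computation, *Mathematics of Operations Research* 21 (1996) 307–320.
14. B. Lin, Constant approximating k-Clique is W[1]-hard, *Proceedings of STOC*, 2021.
15. O.L. Mangasarian, Arbitrary-norm separating plane, *Operations Research Letters* 24 (1999) 15–23.
16. F. Perez-Cruz, J. Weston, D.J.L. Hermann and B. Schölkopf, Extension of the ν-SVM range for classification, *Advances in Learning Theory: Methods, Models and Applications*, IOS Press (2003) 179–196.
17. A.J. Smola, T. Frieß and B. Schölkopf, Semiparametric support vector and linear programming machines, *Advances in Neural Information Processing Systems* 11, 1999.
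18. D.A. Spielman, H. Wang and J. Wright, Exact recovery of sparsely-used dictionaries, *Proceedings of COLT*, 2012.
19. A. Takeda, A modified algorithm for nonconvex support vector classification, Research Report B-443, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology, 2007.
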